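\documentclass[12pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\textbf{Fisher Geometry and Minimax Risk:\\ Sharp Constants in Every Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
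\maketitle

\begin{abstract}
We prove that the Fisher metric determines the quadratic minimax risk of a regular statistical model, including its leading constant, with no restriction on the dimension.

Locally, estimation on an arbitrary subset $T$ of a small Fisher ball is as hard as denoising the set $G^{1/2}T$ in Gaussian noise. The comparison is multiplicative and holds for every prior and every sample size. It also identifies the Fisher width $w_G(T)$, up to universal constants, with a weighted area under the least favorable learning curve.

Globally, we consider any model whose Jeffreys divergence and squared Hellinger distance agree to first order at small distances, and whose metric entropy at fixed scales is $o(n)$. Its minimax Hellinger risk equals the Gaussian minimax risk of its root densities, up to factors $1+o(1)$ in the risk and the sample size and an exponentially small remainder. This upgrades the Le Cam--Birg\'e theory from rates to constants, and covers cases where Le Cam equivalence is false.

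Finally, for densities bounded above and below, we place the Poisson sampling model between two white-noise models. This comparison has no error term and holds for all functionals simultaneously.
\end{abstract}

\section{Introduction}

\subsection{From Fisher width to minimax risk}

Let $G$ be the Fisher information of a model $\{p_\theta\}$ at $\theta_0$, and let $T\subset\R^d$ be a set of perturbations. \citet{ky2026a,ky2026b} proposed to measure the statistical complexity of $T$ through the deformed set $G^{1/2}T$, and in particular through the Fisher width
\[
    w_G(T)=w(G^{1/2}T),\qquad w(S)=\E\sup_{v\in S}\langle g,v\rangle .
\]
The second paper proves a lower bound for empirical fluctuations on small Fisher balls $H_r=\{v:\|v\|_G\le r\}$. It points out that this gives neither a statement about structured sets nor a minimax characterization.

Behind this lies an old question: does the Fisher geometry of a model determine how well its parameter can be estimated? In fixed dimension the H\'ajek--Le Cam theory says that it does, because the experiment converges to a Gaussian shift. In high dimension that convergence can fail, and sharp constants have mostly been obtained one model and one parameter class at a time.

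We answer the question for quadratic loss. Let $\Gamma_n(S)$ be the minimax squared error for estimating $v\in S$ from $v+g/\sqrt n$, with $g$ standard Gaussian. Under two moment conditions on directional scores, we prove
\begin{equation}\label{eq:intro}
    \inf_{\widehat v}\sup_{v\in T}\E_{\theta_0+v}\|\widehat v(X_1,\dots,X_n)-v\|_G^2
    =\bigl(1+O(\sqrt r)\bigr)\,\Gamma_n(G^{1/2}T)
\end{equation}
for every star-shaped $T\subset H_r$ and small $r$. The implied constant does not depend on $n$, $d$, $G$ or $T$. For an arbitrary $T\subset H_r$, the same holds after changing $n$ by a factor $1+O(\sqrt r)$. We then remove both the localization and the parametrization.

The proof never approximates a likelihood ratio or a posterior by a Gaussian. It compares mutual informations, with an error proportional to the current posterior variance. Such an error can be absorbed by a small change of sample size, and the comparison is then precise enough to be differentiated.

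\subsection{Related work}

\noindent\textbf{Rates from metric geometry.}
Hellinger entropy determines minimax rates when the Kullback--Leibler divergence is comparable to the squared Hellinger distance \citep{lecam1973,birge1983,ho1997,yb1999}. These results lose constant factors. Our hypothesis is the first-order form of the same comparability.

\medskip
\noindent\textbf{Sharp constants.}
Beyond fixed dimension \citep{hajek1972,lecam1986}, the Gaussian constant for ellipsoids \citep{pinsker1980} has been transferred to density estimation and to non-Gaussian regression \citep{ep1982,efromovich1996}. The constant for sparse vectors \citep{djhs1992} has been transferred to Gaussian regression with Gaussian design \citep{gwm2024}. These arguments use the structure of the parameter class. We are not aware of an earlier transfer theorem for arbitrary classes.

\medskip
\noindent\textbf{Equivalence of experiments.}
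Le Cam equivalence transfers all bounded losses. For density estimation it holds above smoothness $1/2$ \citep{nussbaum1996} and fails at smoothness $1/2$ \citep{bz1998}. Finite-sample likelihood expansions likewise require polynomial conditions on the dimension \citep{portnoy1988,spokoiny2012}. We restrict the loss and need neither kind of condition.

\medskip
\noindent\textbf{Information and estimation.}
Our tools are the I-MMSE identity \citep{gsv2005} and the tensorization of the ``more capable'' and ``less noisy'' orders of \citet{km1977}. Weak-signal expansions of information in terms of Fisher information are classical \citep{pm1993}. They underlie channel universality in low-rank models \citep{kxz2016,dam2017}, which is the closest precedent for our argument. There, particular priors are treated and the error is additive. Lemma~\ref{lem:one} gives a relative error, uniformly over priors and dimensions. A related metric comparison between two Gaussian channels is due to \citet{al2025}. The Gaussian relation between width and integrated risk used in Section~\ref{sec:width} is known; see \citet{pz2026} and arXiv:2612.31552.

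\subsection{Main contributions}

\begin{enumerate}
\item \textbf{Local comparison on arbitrary sets.}
For independent regular observations, every Bayes risk agrees to first order with its Gaussian counterpart (Theorem~\ref{thm:local}). This gives \eqref{eq:intro} and a characterization of the Fisher width (Corollaries~\ref{cor:local} and~\ref{cor:width}).

\item \textbf{Global minimax theorem.}
The Hellinger geometry determines the sharp minimax risk of every regular model with entropy $o(n)$ (Theorem~\ref{thm:global}). Applications include density estimation with any modulus of continuity, and sparse regression with non-Gaussian noise and four moments on the design.

\item \textbf{Exact comparison for all functionals.}
For densities bounded above and below, the risk of every functional lies between two white-noise risks (Theorem~\ref{thm:poisson}).
\end{enumerate}

\section{Risks and Fisher Regularity}

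\subsection{Definitions and basic properties}

Hilbert spaces, including $L^2(\mu)$, are real and separable. Densities are taken with respect to a $\sigma$-finite measure $\mu$. \emph{All priors have finite support.} The letters $c,C,\eps_0$ denote positive universal constants unless stated otherwise.

Let $Z$ be an observation whose law depends on $\theta\in T$. A \emph{target} is a bounded map $\psi$ from $T$ to a Hilbert space. Its Bayes and minimax risks are
\[
    \mmse_\pi(\psi\mid Z)=\E\|\psi(\theta)-\E[\psi(\theta)\mid Z]\|^2,
    \qquad
    R(\psi\mid Z)=\inf_{\widehat\psi}\sup_{\theta\in T}\E_\theta\|\widehat\psi(Z)-\psi(\theta)\|^2 .
\]
We often omit the prior $\pi$. We write $R_n(\psi;T)$ for the minimax risk from $n$ i.i.d.\ observations, and $I$ for mutual information. Distinct observations are conditionally independent given $\theta$.

For a bounded subset $S$ of a Hilbert space and $s>0$, let $\Gamma_s(S)$ be the minimax risk for estimating $v\in S$ from $\sqrt s\,v+g$, where $g$ is an isonormal process. By sufficiency, two such observations at levels $s$ and $s'$ are equivalent to one at level $s+s'$.

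\begin{lemma}[Basic properties]\label{lem:basic}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item In a dominated experiment, $R(\psi\mid Z)=\sup_\pi\mmse_\pi(\psi\mid Z)$. The risk is attained by an estimator with values in the closed convex hull of $\psi(T)$.
\item If $\|\psi_1(\theta)-\psi_1(\theta')\|\le a\|\psi_2(\theta)-\psi_2(\theta')\|$ for all $\theta,\theta'$, then $\mmse(\psi_1\mid Z)\le a^2\mmse(\psi_2\mid Z)$.
\item $\Gamma_s(S)$ is nonincreasing in $s$. If $S$ is star-shaped, $s\Gamma_s(S)$ is nondecreasing.
\item If $Y=\sqrt u\,\psi(\theta)+g$, then
\[
    \frac u2\mmse(\psi\mid Z,Y)\le I(\theta;Y\mid Z)\le\frac u2\mmse(\psi\mid Z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be a dominating probability measure. Projection onto the closed convex hull does not increase the loss. The estimators with values in the hull form a weakly compact convex subset of the vector-valued space $L^2(Q)$. On this set each risk is convex and norm-continuous, hence weakly lower semicontinuous. The minimax theorem of \citet{fan1953} gives~(i).

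For~(ii), note that $\mmse(\psi\mid Z)=\frac12\E\|\psi(\theta)-\psi(\theta')\|^2$, where $\theta'$ is a conditionally independent posterior draw. For~(iii), translate the center of $S$ to the origin and use $s\Gamma_s(S)=\Gamma_1(\sqrt s\,S)$. The I-MMSE identity \citep{gsv2005}, applied conditionally on $Z$, states that
\[
    I(\theta;Y\mid Z)=\frac12\int_0^u\mmse\bigl(\psi\mid Z,\sqrt s\,\psi(\theta)+g\bigr)\,ds .
\]
The integrand is nonincreasing, which proves~(iv).
\end{proof}

\subsection{Regular models}

Define the Hellinger distance and the Jeffreys divergence by
\[
    h(p,q)=2\|\sqrt p-\sqrt q\|_{L^2(\mu)},\qquad J(p,q)=\KL(p\|q)+\KL(q\|p).
\]
With this normalization, both $h^2$ and $J$ reduce infinitesimally to the Fisher metric. Put $L=\log(p/q)$ and $\chi(x)=x\coth x\ge1$. Since $(\sqrt p+\sqrt q)/(\sqrt p-\sqrt q)=\coth(L/4)$,
\begin{equation}\label{eq:J}
    J(p,q)=\int4(\sqrt p-\sqrt q)^2\chi(L/4)\,d\mu\ \ge\ h(p,q)^2 .
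\end{equation}
Regularity means that this inequality is nearly an equality.

\begin{definition}[Regular model and chart]\label{def:regular}
A family $\{p_\theta:\theta\in T\}$ is \emph{$\eps$-regular with chart $\phi$}, where $\phi$ maps $T$ into a Hilbert space, if for all $\theta,\theta'\in T$:
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item $J(p_\theta,p_{\theta'})\le(1+\eps^2)\,h(p_\theta,p_{\theta'})^2$;
\item $\bigl|h(p_\theta,p_{\theta'})^2-\|\phi(\theta)-\phi(\theta')\|^2\bigr|\le\eps\|\phi(\theta)-\phi(\theta')\|^2$.
\end{enumerate}
\end{definition}

Both conditions involve only two parameters and one observation. The chart $\phi(\theta)=2\sqrt{p_\theta}$ always satisfies (R2). Smooth models also admit a linear chart.

\begin{proposition}[Smooth models]\label{prop:smooth}
Let $\Theta\subset\theta_0+H_r$ be convex and contain $\theta_0$. Suppose that $\ell_\theta=\log p_\theta$ is continuously differentiable in $\theta$, and let $G=\E_{\theta_0}\nabla\ell_{\theta_0}\nabla\ell_{\theta_0}^\top\succ0$. Assume that for all $\theta,\theta'\in\Theta$ and $v\in\R^d$,
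\begin{align}
    \E_\theta\langle\nabla\ell_{\theta'},v\rangle^4&\le\kappa^4\|v\|_G^4,\label{eq:S1}\\
    \E_\theta\langle\nabla\ell_{\theta'}-\nabla\ell_{\theta_0},v\rangle^2&\le\sigma^2\|\theta'-\theta_0\|_G^2\|v\|_G^2.\label{eq:S2}
\end{align}
If $\eps:=C(\kappa^3+\sigma)r\le1$, then $\{p_\theta:\theta\in\Theta\}$ is $\eps$-regular with chart $G^{1/2}(\theta-\theta_0)$.
\end{proposition}

The proof is in Appendix~\ref{app}, which also treats exponential families, regression and Gaussian mixtures.

\section{A Local Comparison on Arbitrary Sets}

\subsection{The information in one observation}

For $a,b>0$, set
\[
    \lambda(a,b)=(\sqrt a-\sqrt b)^2\,|\log(a/b)|\ \ge\ \frac{2|\sqrt a-\sqrt b|^3}{\max(\sqrt a,\sqrt b)}.
\]
For positive probability densities $p,q$, H\"older's inequality and $\int\max(p,q)\le2$ give
\begin{equation}\label{eq:holder}
    \int\lambda(p,q)\ge\sqrt2\,\|\sqrt p-\sqrt q\|_2^3 .
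\end{equation}

\begin{lemma}[Entropy and pairwise distance]\label{lem:entropy}
Let $F,F'$ be independent copies of a positive random variable with finitely many values, and let $\Ent F=\E[F\log(F/\E F)]$. Then
\[
    \bigl|\Ent F-\E(\sqrt F-\sqrt{F'})^2\bigr|\le2\,\E\lambda(F,F').
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $\E F=1$. The second derivative of $\lambda(x,1)$ is
\[
    \tfrac12x^{-3/2}|\log x|+|x^{-1}-x^{-2}|\ge0 .
\]
By symmetry and homogeneity, $\lambda$ is convex in each argument. Hence $\Lambda:=\E\lambda(F,1)\le\E\lambda(F,F')$.

Let $V=\E(\sqrt F-1)^2=2-2\E\sqrt F\le2$. The function
\[
    k(u)=u^2\log u^2-u^2+1-2(u-1)^2
\]
satisfies $k(1)=k'(1)=0$ and $k''(u)=4\log u$. Taylor's theorem gives $|k(u)|\le\lambda(u^2,1)$, and therefore $|\Ent F-2V|\le\Lambda$. On the other hand,
\[
    \E(\sqrt F-\sqrt{F'})^2=2-2(1-V/2)^2=2V-V^2/2 .
\]
Applying \eqref{eq:holder} to the densities $F$ and $1$ gives $\Lambda\ge\sqrt2\,V^{3/2}\ge V^2$, which completes the proof.
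\end{proof}

For a prior $\nu$, write $\Var_\nu\phi=\E_\nu\|\phi-\E_\nu\phi\|^2$.

\begin{lemma}[One observation]\label{lem:one}
Let $\{p_\theta:\theta\in T\}$ be $\eps$-regular with chart $\phi$, where $\eps\le1/2$, and let $X\sim p_\theta$. Then $\diam\phi(T)\le C\eps$ and, for every prior $\nu$,
\[
    \bigl|I_\nu(\theta;X)-\tfrac12\Var_\nu\phi\bigr|\le C\eps\Var_\nu\phi .
\]
\end{lemma}

\begin{proof}
By (R1) the laws are mutually absolutely continuous, so we may take the densities positive. Since $\sinh x/x\le e^{x^2/6}$,
\[
    \chi(x)^2=x^2+\frac{x^2}{\sinh^2x}\ge1+\frac23x^2 .
\]
Fix distinct $p,q$ in the family. Let $m$ be the mean of $|L|$ under the probability measure proportional to $(\sqrt p-\sqrt q)^2d\mu$. By \eqref{eq:J}, (R1) and Jensen's inequality, $\sqrt{1+m^2/24}\le1+\eps^2$. Thus $m\le9\eps$, that is,
\begin{equation}\label{eq:lambda}
    \int\lambda(p,q)\,d\mu\le\frac94\,\eps\,h(p,q)^2 .
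\end{equation}
Together with \eqref{eq:holder}, this gives $h(p,q)\le13\eps$. The diameter bound follows from (R2).

Now $I_\nu(\theta;X)=\int\Ent_\nu(p_\theta(x))\,d\mu(x)$. Apply Lemma~\ref{lem:entropy} at each $x$, integrate, and use \eqref{eq:lambda}. For independent $\theta,\theta'\sim\nu$,
\[
    \bigl|I_\nu(\theta;X)-\tfrac14\E h(p_\theta,p_{\theta'})^2\bigr|\le\tfrac92\,\eps\,\E h(p_\theta,p_{\theta'})^2 .
\]
Conclude with (R2) and $\E\|\phi(\theta)-\phi(\theta')\|^2=2\Var_\nu\phi$.
\end{proof}

\begin{remark}[Necessity of (R1)]
Suppose that $I_\nu(\theta;X)\le\frac{1+\delta}2\Var_\nu(2\sqrt{p_\theta})$ for all two-point priors. Letting the mass of one point tend to zero gives $\KL(q\|p)\le\frac{1+\delta}2h(p,q)^2$. Hence (R1) holds with $\eps^2=\delta$, and the lemma has a converse.
\end{remark}

\subsection{From information to risk}

Let $X=(X_1,\dots,X_n)$ have independent coordinates given $\theta\in T$. They need not be identically distributed. Assume that the model for $X_i$ is $\eps$-regular with chart $\phi_i$, where $0<\eps\le\eps_0$. Put
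\[
    \Phi=(\phi_1,\dots,\phi_n),\qquad Y_s=\sqrt s\,\Phi(\theta)+g .
\]

\begin{proposition}[Information comparison]\label{prop:info}
With $\delta=C\eps$, every prior and every additional observation $Z$ satisfy
\[
    I(\theta;Y_{1-\delta},Z)\le I(\theta;X,Z)\le I(\theta;Y_{1+\delta},Z).
\]
\end{proposition}

\begin{proof}
Let $Y_{s,i}$ be the $i$th block of $Y_s$, where $s\le2$. For this Gaussian family,
\[
    J=s\|\phi_i(\theta)-\phi_i(\theta')\|^2\le C\eps^2,\qquad h^2=8(1-e^{-J/8}).
\]
It is therefore $C\eps$-regular with chart $\sqrt s\,\phi_i$. Apply Lemma~\ref{lem:one} to $Y_{s,i}$ and to $X_i$. If $\delta$ is a sufficiently large multiple of $\eps$, then for every prior $\nu$,
\begin{gather}
    I_\nu(\theta;Y_{1-\delta,i})\le I_\nu(\theta;X_i)\le I_\nu(\theta;Y_{1+\delta,i}),\label{eq:single}\\
    I_\nu(\theta;X_i)\ge\tfrac{1-\delta}2\Var_\nu\phi_i .\label{eq:gain}
\end{gather}
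Replace the coordinates of $X$ by Gaussian blocks one at a time. At step $i$, let $Z'$ collect $Z$ and all the other current coordinates. Then
\[
    I(\theta;Z',X_i)=I(\theta;Z')+\E\,I_\nu(\theta;X_i),
\]
where $\nu$ is the posterior given $Z'$. The same identity holds with $Y_{s,i}$ in place of $X_i$. By \eqref{eq:single}, each replacement moves the information in the required direction.
\end{proof}

Fix a prior. For a linear operator $M$ with $\|M\|\le1$, write
\[
    B_M=\mmse(M\Phi\mid X),\qquad\gamma_M(s)=\mmse(M\Phi\mid Y_s).
\]
We omit the subscript when $M$ is the identity.

\begin{theorem}[Local comparison of Bayes risks]\label{thm:local}
For every prior and every $n\ge1$, the following bounds hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With $\eta=C\sqrt\eps$,
\[
    (1-\eta)\,\gamma(1+\eta)\le B\le(1+\eta)\,\gamma(1-\eta).
\]
\item With $\eta=C\eps^{1/4}$, for every $M$,
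\[
    \gamma_M(1+\eta)-\eta\,\gamma(1-\eta)\le B_M\le\gamma_M(1-\eta)+\eta\,\gamma(1-\eta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\delta$ from Proposition~\ref{prop:info} and set $u=\sqrt\delta$. We may assume $u\le1/10$. Write $\mathcal I(s)=I(\theta;Y_s)$. By Lemma~\ref{lem:basic}(iv), for $s<s'$,
\begin{equation}\label{eq:increment}
    \frac{s'-s}2\,\gamma(s')\le\mathcal I(s')-\mathcal I(s)\le\frac{s'-s}2\,\gamma(s).
\end{equation}

For the lower bounds, we add the observation $Z=\sqrt u\,M\Phi(\theta)+g'$. Lemma~\ref{lem:basic}(iv) and Proposition~\ref{prop:info} give
\begin{equation}\label{eq:side}
    \frac u2B_M\ge I(\theta;X,Z)-I(\theta;X)\ge I(\theta;Y_{1-\delta},Z)-\mathcal I(1+\delta).
\end{equation}
When $M$ is the identity, the right-hand side is $\mathcal I(1-\delta+u)-\mathcal I(1+\delta)$. By \eqref{eq:increment},
\[
    B\ge(1-2u)\,\gamma(1+u).
\]
For general $M$, it equals
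\[
    I(\theta;Z\mid Y_{1-\delta})-[\mathcal I(1+\delta)-\mathcal I(1-\delta)].
\]
Since $\|M\|\le1$, the pair $(Y_{1-\delta},Z)$ can be simulated from $Y_{1+u}$. Hence
\begin{equation}\label{eq:lowerM}
    B_M\ge\gamma_M(1+u)-2u\,\gamma(1-u).
\end{equation}

For the upper bounds, we delete observations. Let $X^{[t]}$ keep each coordinate independently with probability $t$ and replace it by a blank symbol otherwise. This multiplies both $J$ and $h^2$ by $t$. Its coordinates are therefore $\eps$-regular with charts $\sqrt t\,\phi_i$. Applying Proposition~\ref{prop:info} to $X$ and $X^{[1-u]}$, we obtain
\[
    I(\theta;X)-I(\theta;X^{[1-u]})\le\mathcal I(1+\delta)-\mathcal I\bigl((1-\delta)(1-u)\bigr)\le\frac{u+2\delta}2\,\gamma(1-2u).
\]
Now condition on the set of deleted indices, and expand the left-hand side by the chain rule. By \eqref{eq:gain}, restoring $X_i$ contributes at least $(1-\delta)/2$ times the Bayes risk of $\phi_i$ given the coordinates already present. That risk is at least $\mmse(\phi_i\mid X)$. Each index is deleted with probability $u$, so the left-hand side is at least $u(1-\delta)B/2$. Consequently,
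\begin{equation}\label{eq:upper}
    B\le(1+3u)\,\gamma(1-2u).
\end{equation}
This completes~(i).

Let $M'=(\mathrm{Id}-M^*M)^{1/2}$, so that $B=B_M+B_{M'}$ and $\gamma=\gamma_M+\gamma_{M'}$. Subtracting \eqref{eq:lowerM} for $M'$ from \eqref{eq:upper} gives
\[
    B_M\le\gamma_M(1+u)+[\gamma(1-2u)-\gamma(1+u)]+5u\,\gamma(1-2u).
\]
The bracket may be large if $\gamma$ drops abruptly near $1$. To avoid this, apply the same inequality to $X^{[t]}$, whose Bayes risks are at least those of $X$. For $t\in[1-\sqrt u,1]$,
\[
    B_M\le\gamma_M(t)+[\gamma(t-2u)-\gamma(t+u)]+5u\,\gamma(t-2u).
\]
The integral of the bracket over this interval telescopes, so its average is at most $3\sqrt u\,\gamma(1-\sqrt u-2u)$. Averaging over $t$ proves the upper bound in~(ii).
\end{proof}

\begin{corollary}[Local minimax theorem]\label{cor:local}
Let $\{p_\theta:\theta\in T\}$ be $\eps$-regular with chart $\phi$, where $0<\eps\le\eps_0$. Put $S=\phi(T)$ and $\eta=C\sqrt\eps$. For every $n\ge1$,
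\[
    (1-\eta)\,\Gamma_{(1+\eta)n}(S)\le R_n(\phi;T)\le(1+\eta)\,\Gamma_{(1-\eta)n}(S).
\]
If $S$ is star-shaped, then $|R_n(\phi;T)-\Gamma_n(S)|\le C\sqrt\eps\,\Gamma_n(S)$.
\end{corollary}

\begin{proof}
For i.i.d.\ observations, $Y_s$ is equivalent to $\sqrt{sn}\,\phi(\theta)+g$, and the risks of $\Phi$ are $n$ times those of $\phi$. Take suprema over priors in Theorem~\ref{thm:local}(i), and use Lemma~\ref{lem:basic}(i) and~(iii).
\end{proof}

Together with Proposition~\ref{prop:smooth}, this proves \eqref{eq:intro}.

\begin{remark}[Inverse-Fisher noise]
In the smooth case, apply Theorem~\ref{thm:local}(ii) with $\lambda_{\min}(G)^{1/2}G^{-1/2}$ on each block. For star-shaped $T$, the Euclidean minimax risk then equals that of the experiment $v+G^{-1/2}g/\sqrt n$, with relative error at most $C\eps^{1/4}\lambda_{\max}(G)/\lambda_{\min}(G)$.
\end{remark}

\subsection{The statistical meaning of Fisher width}\label{sec:width}

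Let $B_n(\pi)$ be the Bayes risk of $\phi$ from $n$ i.i.d.\ observations. For an infinite set, $w(S)$ is the supremum of the widths of its finite subsets.

\begin{corollary}[Width as the area under a learning curve]\label{cor:width}
Under the assumptions of Corollary~\ref{cor:local},
\[
    c\,w(S)\le\sup_\pi\sum_{n\ge1}\frac{B_n(\pi)}{\sqrt n}\le C\,w(S).
\]
In particular, in the setting of Proposition~\ref{prop:smooth} with $\eps\le\eps_0$, this characterizes $w_G(T)$ for every $T\subset\Theta-\theta_0$.
\end{corollary}

\begin{proof}
Let $D=\diam S$, which we may assume positive. In this proof, $\gamma(s)$ and $\mathcal I(s)$ refer to the target $\phi$ and the observation $\sqrt s\,\phi(\theta)+g$. Put
\[
    A(\pi)=\int_0^\infty\gamma(s^2)\,ds=\int_0^\infty\mathcal I(s^2)\,\frac{ds}{s^2},
\]
where the equality follows from I-MMSE. By Theorem~\ref{thm:local}, $\frac12\gamma(2n)\le B_n(\pi)\le2\gamma(n/2)$. Comparing sums with integrals gives
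\[
    cA(\pi)-CD^2\le\sum_{n\ge1}\frac{B_n(\pi)}{\sqrt n}\le CA(\pi).
\]
Lemma~\ref{lem:one} gives $D^2\le C\eps D\le C\eps\,w(S)$. It therefore suffices to prove the Gaussian fact $\sup_\pi A(\pi)\asymp w(S)$. We include a proof for completeness.

Regard $\pi$ as a measure on $S$, and set
\[
    e_v(r)=-\log\pi\{v':\|v-v'\|\le r\},\qquad K_v(s)=-\log\int e^{-s^2\|v-v'\|^2}\pi(dv').
\]
We use two known results: the majorizing measure theorem in Fernique's form \citep[Chapters~2 and~3]{talagrand2021}, and the information bounds of \citet[Theorem~1]{ho1997}. They state that
\[
    w(S)\asymp\sup_\pi\E_\pi\int_0^\infty\sqrt{e_v(r)}\,dr,
    \qquad
    \E_\pi K_v(s/\sqrt8)\le\mathcal I(s^2)\le\E_\pi K_v(s/\sqrt2).
\]
Let $r_v(s)=\min\{r\ge0:e_v(r)\le s^2r^2\}\le D$. Splitting the integral in $K_v$ at distance $r$ shows that
\[
    s^2r_v(s)^2-\log2\le K_v(s)\le2s^2r_v(s)^2 .
\]
Moreover, $r_v(s)>r$ exactly when $s<\sqrt{e_v(r)}/r$, so $\int r_v(s)^2ds=2\int\sqrt{e_v}$. Using the lower bound only for $s\ge1/D$, we obtain
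\[
    2\int_0^\infty\sqrt{e_v}-2D\le\int_0^\infty K_v(s)\,\frac{ds}{s^2}\le4\int_0^\infty\sqrt{e_v}.
\]
Finally, two-point priors give $\sup_\pi A(\pi)\ge cD$ by scaling. This absorbs the term $2D$.
\end{proof}

\section{The Global Minimax Theorem}

\subsection{Localization}

Let $\mathcal P$ be any family of densities. Write
\[
    R_n(\mathcal P)=R_n(2\sqrt p;\mathcal P),\qquad\Gamma_s(\mathcal P)=\Gamma_s(\{2\sqrt p:p\in\mathcal P\}).
\]
Thus $R_n(\mathcal P)$ is the minimax squared Hellinger risk. The quantity $\Gamma_s(\mathcal P)$ depends only on the metric space $(\mathcal P,h)$.

\begin{lemma}[Reduction to balls]\label{lem:localize}
Suppose that $\mathcal P$ contains a $(\rho/5)$-net of $N$ points. Let $\mathcal Q$ range over the closed balls of radius $\rho$ in $\mathcal P$ around these points. For every target $\psi$ whose range has diameter at most $D$,
\[
    R_{n+m}(\psi;\mathcal P)\le\max_{\mathcal Q}R_n(\psi;\mathcal Q)+D^2Ne^{-m\rho^2/50}.
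\]
Likewise, $\Gamma_{s+m}(\mathcal P)\le\max_{\mathcal Q}\Gamma_s(\mathcal Q)+8Ne^{-m\rho^2/50}$.
\end{lemma}

\begin{proof}
We use the testing theorem of Le Cam and Birg\'e \citep[Chapter~16]{lecam1986}. Two convex sets of densities at $h$-distance at least $\Delta$ can be tested from $m$ observations with both errors at most $(1-\Delta^2/8)^m$.

Put $a=\rho/5$. For each pair of net points at distance at least $4a$, test the two Hellinger balls of radius $a$ around them. These balls, taken among all densities, are convex. The errors are thus at most $e^{-ma^2/2}$. Select a net point that wins all its tests, or an arbitrary one if there is none.

A net point within $a$ of the true density wins all its tests except with probability $Ne^{-ma^2/2}$. On that event, the selected point is within $5a=\rho$ of the truth. Apply the minimax estimator for the selected ball to the remaining $n$ observations. By Lemma~\ref{lem:basic}(i), its loss never exceeds $D^2$.

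In the Gaussian experiment, the nearest-center test has the same error bound, and $h^2\le8$.
\end{proof}

\begin{theorem}[Hellinger geometry determines the minimax risk]\label{thm:global}
Let $0<\eps\le\eps_0$ and $\rho>0$. Suppose that $\mathcal P$ contains a $(\rho/5)$-net of $N$ points, and that
\[
    J(p,q)\le(1+\eps^2)\,h(p,q)^2\qquad\text{for all }p,q\in\mathcal P\text{ with }h(p,q)\le2\rho .
\]
Put $\eta=C\sqrt\eps$ and $\Delta=8N\exp(-\sqrt\eps\,n\rho^2/50)$. Then, for $n\ge1/\eps$,
\[
    (1-\eta)\,\Gamma_{(1+\eta)n}(\mathcal P)-\Delta\le R_n(\mathcal P)\le(1+\eta)\,\Gamma_{(1-\eta)n}(\mathcal P)+\Delta .
\]

In particular, let $(\mathcal P_n)$ be models in which $J/h^2\to1$ as $h\to0$, uniformly in $n$. Suppose that their metric entropy at each fixed scale is $o(n)$. Then for every $\eta\in(0,1)$ there is $c_\eta>0$ such that these bounds hold for $\mathcal P_n$ with $\Delta=e^{-c_\eta n}$, for all large $n$.
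\end{theorem}

\begin{proof}
Every ball $\mathcal Q$ is $\eps$-regular with chart $2\sqrt p$. Let $m=\lceil\sqrt\eps\,n\rceil\le2\sqrt\eps\,n$, and let $\eta_1$ be the error in Corollary~\ref{cor:local}. That corollary and Lemma~\ref{lem:localize} give
\[
    R_n(\mathcal P)\le\max_{\mathcal Q}R_{n-m}(\mathcal Q)+\Delta\le(1+\eta_1)\,\Gamma_{(1-\eta_1)(n-m)}(\mathcal P)+\Delta .
\]
In the other direction,
\[
    R_n(\mathcal P)\ge(1-\eta_1)\max_{\mathcal Q}\Gamma_{(1+\eta_1)n}(\mathcal Q)\ge(1-\eta_1)\,\Gamma_{(1+\eta_1)n+m}(\mathcal P)-\Delta .
\]
For the last assertion, fix $\eps$, then fix $\rho$, and let $n\to\infty$.
\end{proof}

\begin{remark}[Scope and sharpness]
The change of sample size cannot be omitted. For a two-point model, both risks decay exponentially, with slightly different exponents. Some restriction on the size of the model is also needed. In Gaussian linear regression with standard Gaussian design, the Fisher metric is constant, but the minimax risk on $\R^d$ is $d/(n-d-1)$. This differs from $d/n$ to first order when $d$ is proportional to $n$.

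The estimator in the proof has squared norm between $4-2\rho^2$ and $4$. Normalizing it produces a density and multiplies the loss by at most $1+O(\rho^2)$. Requiring a proper density estimate therefore does not change the asymptotic statement.
\end{remark}

\subsection{Density estimation without smoothness}

\begin{corollary}\label{cor:density}
Let $\mathcal P$ be a convex set of strictly positive densities on $[0,1]^d$, with at least two elements, that is compact in $C([0,1]^d)$. Then
\[
    R_n(\mathcal P)/\Gamma_n(\mathcal P)\longrightarrow1 .
\]
\end{corollary}

This covers H\"older classes of every exponent $\alpha>0$ that are bounded away from zero. Thus the white-noise model of \citet{nussbaum1996} gives the exact minimax constant even where it is not equivalent to density estimation.

\begin{proof}
Fix a small $\eps$. By compactness, there is $\rho>0$ such that $h(p,q)\le2\rho$ implies $\|\log(p/q)\|_\infty\le\eps/2$. Since $\chi(x)\le1+x^2/3$, identity \eqref{eq:J} gives (R1) for such pairs. Hence Theorem~\ref{thm:global} applies, with $N$ independent of $n$.

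The class contains pairs at distance $n^{-1/2}$ for large $n$. Corollary~\ref{cor:local}, applied to such a pair, gives $R_n(\mathcal P)\ge c/n$. The exponential remainders are therefore negligible.

It remains to remove the change of sample size. A ball $\mathcal Q$ with center $q$ is convex, and it is $\eps$-regular with the linear chart $p\mapsto p/\sqrt q$. By Corollary~\ref{cor:local} and Lemma~\ref{lem:basic},
\[
    R_{n'}(\mathcal Q)\le(1+C\sqrt\eps)\,\frac n{n'}\,R_n(\mathcal Q)\qquad(1\le n'\le n).
\]
Combine this with Lemma~\ref{lem:localize}, taking $m=\lceil\eps n\rceil$. Since $\eps$ is arbitrary, $R_{n'}(\mathcal P)/R_n(\mathcal P)\to1$ whenever $n'/n\to1$. Theorem~\ref{thm:global} now gives the claim.
\end{proof}

\subsection{Sparse regression}

Consider $n$ independent copies of $(X,Y)$, where $Y=\langle X,\theta\rangle+\xi$. Assume that, for a fixed $K$,
\begin{equation}\label{eq:design}
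    \E XX^\top=I_d,\qquad\E\langle X,v\rangle^4\le K^4\|v\|_2^4\quad\text{for all }v.
\end{equation}
The noise is independent of $X$ and has a fixed, known density $f$. We assume that $f$ is Gaussian, or that $f>0$ and $f'/f$ is bounded and Lipschitz. The second case includes logistic, Student and Cauchy noise. Let $I_f=\int(f')^2/f$.

\begin{corollary}\label{cor:sparse}
If $k\ge1$, $k/d\to0$ and $k\log(d/k)/n\to0$, then
\[
    \inf_{\widehat\theta}\ \sup_{\|\theta\|_0\le k,\ \|\theta\|_2\le1}\E\|\widehat\theta-\theta\|_2^2=(1+o(1))\,\frac{2k\log(d/k)}{nI_f}.
\]
\end{corollary}

\begin{proof}
Here constants may depend on $K$ and $f$. We use the following Gaussian result \citep[Section~8.6]{johnstone2019}. As $k/d\to0$, the value of $\Gamma_1$ on the $k$-sparse vectors is $(2+o(1))k\log(d/k)$. The lower bound already holds for vectors with entries bounded by $\sqrt{2\log(d/k)}$.

Fix a small $r$. By Appendix~\ref{app}, every Euclidean ball of radius $r$ is $Cr$-regular with chart $\sqrt{I_f}\,\theta$. For large $n$, the ball around the origin contains the least favorable vectors just described, rescaled to the relevant noise level. Corollary~\ref{cor:local} gives the lower bound up to a factor $1-C\sqrt r$.

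For the upper bound, note that $c\min(t^2,1)\le h(f,f(\cdot-t))^2\le I_ft^2$. By \eqref{eq:design} and the Paley--Zygmund inequality, $h(p_\theta,p_{\theta'})\asymp\|\theta-\theta'\|_2$ on the unit ball. Apply Lemma~\ref{lem:localize} with $\psi(\theta)=\theta$, $\rho=cr$ and $m=\lceil rn\rceil$. Since
\[
    \log N\le k\log\frac{Cd}{kr}=o(n),
\]
the remainder is exponentially small. Each ball consists of $k$-sparse vectors, so Corollary~\ref{cor:local} gives the upper bound up to a factor $1+C\sqrt r$. Let $r\to0$.
\end{proof}

\section{Arbitrary Functionals and Tests}

The preceding results concern the chart and its linear images. For a general target, an approximate chart is not enough. In Gaussian regression, for example, $\|\theta\|_2^2$ can be read from the variance of the responses in any dimension. In the Gaussian shift with $d\gg n^2$, it cannot be estimated consistently. If the density itself is used as the Gaussian mean, however, every target can be compared.

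Let $q$ be a positive probability density, and let $\{f_\theta:\theta\in T\}$ be measurable functions satisfying
\[
    aq\le f_\theta\le bq,\qquad0<a\le b<\infty .
\]
Let $\Pi_t$ be a Poisson process with intensity $tf_\theta\,d\mu$, and let
\[
    W_s=\sqrt s\,f_\theta/\sqrt q+g
\]
be a Gaussian shift on $L^2(\mu)$.

\begin{theorem}[Exact Poisson--Gaussian comparison]\label{thm:poisson}
For every prior, every target $\psi$ and every $t>0$,
\[
    \mmse(\psi\mid W_{t/a})\le\mmse(\psi\mid\Pi_t)\le\mmse(\psi\mid W_{t/b}).
\]
The same inequalities hold for the minimax risks.
\end{theorem}

\begin{proof}
We may take $T$ finite and, by summing over coordinates, $\psi$ real-valued. For a prior $\nu$, set
\[
    V_\nu(Z)=\Var\bigl(\E_\nu[\psi\mid Z]\bigr),\qquad\bar f_\nu=\E_\nu f_\theta,\qquad c_\nu(x)=\Cov_\nu\bigl(\psi(\theta),f_\theta(x)\bigr).
\]
We claim that as $\tau\to0$, uniformly in $\nu$,
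\begin{equation}\label{eq:expansions}
    V_\nu(\Pi_\tau)=\tau\int\frac{c_\nu^2}{\bar f_\nu}\,d\mu+O(\tau^2),
    \qquad
    V_\nu(W_\tau)=\tau\int\frac{c_\nu^2}q\,d\mu+O(\tau^{3/2}).
\end{equation}
The implied constants may depend on the finite model and on $\psi$.

If $\Pi_\tau$ has no point, the posterior mean moves by $O(\tau)$. A single point at $x$ occurs with density $\tau\bar f_\nu(x)(1+O(\tau))$. It moves the posterior mean by $c_\nu(x)/\bar f_\nu(x)+O(\tau)$, which is uniformly bounded. Two or more points occur with probability $O(\tau^2)$. This proves the first expansion.

Given $W_\tau$, the posterior mean is
\[
    \frac{\E_\nu[\psi(\theta)e^{z_\theta}]}{\E_\nu e^{z_\theta}},\qquad z_\theta=\sqrt\tau\,\langle g,f_\theta/\sqrt q\rangle+O(\tau).
\]
As a function of $z\in\R^T$, its first two derivatives are bounded uniformly in $z$ and $\nu$. It therefore equals $\E_\nu\psi+\sqrt\tau\,\langle g,c_\nu/\sqrt q\rangle$ up to an error $O(\tau)$ in $L^2$. This proves the second expansion.

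Since $aq\le\bar f_\nu\le bq$, it follows from \eqref{eq:expansions} that
\begin{equation}\label{eq:Vorder}
    V_\nu(W_{\tau/b})-O(\tau^{3/2})\le V_\nu(\Pi_\tau)\le V_\nu(W_{\tau/a})+O(\tau^{3/2}).
\end{equation}
By sufficiency, $\Pi_t$ is equivalent to $m$ independent copies of $\Pi_{t/m}$, and similarly for $W_s$. Replace the Poisson copies by Gaussian ones, one at a time. If $Z'$ denotes the other copies and $\nu$ is the posterior given $Z'$, then
\[
    \mmse(\psi\mid Z',Z)=\mmse(\psi\mid Z')-\E\,V_\nu(Z).
\]
By \eqref{eq:Vorder}, the desired inequalities hold with total error $O(m^{-1/2})$. Let $m\to\infty$. The minimax statement follows from Lemma~\ref{lem:basic}(i).
\end{proof}

\begin{corollary}[Fixed sample size]\label{cor:iid}
Suppose that each $f_\theta$ is a probability density. For $0<u<1$, put $\Delta=(\diam\psi(T))^2e^{-u^2n/4}$. Then
\[
    R(\psi\mid W_{(1+u)n/a})-\Delta\le R_n(\psi;T)\le R(\psi\mid W_{(1-u)n/b})+\Delta .
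\]
\end{corollary}

\begin{proof}
The process $\Pi_t$ is an i.i.d.\ sample whose size is Poisson with mean $t$, independently of $\theta$. Bayes risks decrease with the sample size and are at most $(\diam\psi(T))^2$. The size is below $n$ when $t=(1+u)n$, or above $n$ when $t=(1-u)n$, with probability at most $e^{-u^2n/4}$. Apply Theorem~\ref{thm:poisson} and take suprema over priors.
\end{proof}

\begin{remark}[Scope]
For fixed $a$ and $b$, Corollary~\ref{cor:iid} transfers every polynomial or logarithmic rate of functional estimation between white noise and density estimation. When $a,b\to1$, it transfers sample complexities with their constants. No smoothness or entropy condition is involved.

Composite testing is included. If $\psi$ is the indicator of the alternative, the minimax error probability lies between $R(\psi\mid Z)$ and $4R(\psi\mid Z)$. Thresholds for consistent testing therefore transfer in the same way. None of our results asserts a comparison for general nonquadratic losses.
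\end{remark}

\appendix

\section{Verification of regularity}\label{app}

\paragraph{(i) Smooth models: proof of Proposition~\ref{prop:smooth}.}
Fix $\theta,\theta'\in\Theta$. Put $v=\theta'-\theta$, $\overline\E=(\E_\theta+\E_{\theta'})/2$, and
\[
    L=\ell_{\theta'}-\ell_\theta=\int_0^1\langle\nabla\ell_{\theta+tv},v\rangle\,dt,\qquad U=\langle\nabla\ell_{\theta_0},v\rangle .
\]
By Minkowski's inequality, $\overline\E L^4\le\kappa^4\|v\|_G^4$ and $\overline\E(L-U)^2\le\sigma^2r^2\|v\|_G^2$. Direct computation gives
\[
    J=\overline\E[2L\tanh(L/2)],\qquad h^2=8\,\overline\E[1-1/\cosh(L/2)].
\]
Since $1/\cosh x\le1-x^2/2+x^4/4$,
\begin{equation}\label{eq:moments}
    \overline\E L^2-\tfrac18\overline\E L^4\le h^2\le J\le\overline\E L^2 .
\end{equation}
In particular, $h(p_\theta,p_{\theta_0})\le\kappa r$ throughout $\Theta$. Cauchy--Schwarz and \eqref{eq:S1} now yield
\[
    \bigl|\E_\theta U^2-\|v\|_G^2\bigr|\le\|\sqrt{p_\theta}-\sqrt{p_{\theta_0}}\|_2\,\|U^2(\sqrt{p_\theta}+\sqrt{p_{\theta_0}})\|_2\le\kappa^3r\|v\|_G^2,
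\]
and the same holds for $\theta'$. Thus $\overline\E L^2=(1+O((\kappa^3+\sigma)r))\|v\|_G^2$. Also, $\overline\E L^4\le4\kappa^4r^2\|v\|_G^2$ and $\kappa\ge1$. Conditions (R1) and (R2) follow from \eqref{eq:moments}. \qed

\paragraph{(ii) Exponential families.}
Let $A$ be the log-partition function. Suppose that
\[
    (1-\beta)G\preceq\nabla^2A(\theta)\preceq(1+\beta)G
\]
on a convex subset of $\theta_0+H_r$. For $v=\theta'-\theta$, we have $J=\langle v,\nabla A(\theta')-\nabla A(\theta)\rangle$ and $h^2=8(1-e^{-b})$, where
\[
    b=\frac{A(\theta)+A(\theta')}2-A\Bigl(\frac{\theta+\theta'}2\Bigr).
\]
Both $J$ and $8b$ lie between $(1-\beta)\|v\|_G^2$ and $(1+\beta)\|v\|_G^2$. For small $\beta$ and $r$, the family is therefore $C(\sqrt\beta+r)$-regular with chart $G^{1/2}\theta$. For centered Gaussian laws with precision matrix $\Omega$, the Fisher metric is $\frac12\|\Omega^{-1/2}V\Omega^{-1/2}\|_F^2$, so one can take $\beta=Cr$ in every dimension.

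\paragraph{(iii) Regression.}
Assume \eqref{eq:design}. In the linear model, $G=I_fI_d$ and
\[
    \nabla\ell_\theta=-(f'/f)(Y-\langle X,\theta\rangle)\,X .
\]
Boundedness of $f'/f$ gives \eqref{eq:S1}. Its Lipschitz property and Cauchy--Schwarz give \eqref{eq:S2}. The constants depend only on $K$ and $f$, and not on $\theta_0$.

For Gaussian noise, normalized to unit variance, $J=\|v\|_2^2$ and
\[
    h^2=8\,\E\bigl[1-e^{-\langle X,v\rangle^2/8}\bigr]\ge\|v\|_2^2-K^4\|v\|_2^4/16 .
\]
This gives (R1) and (R2) directly.

For logistic regression at $\theta_0=0$, we have $G=I_d/4$. The residual is bounded by $1$ and the logistic function is $1/4$-Lipschitz. Hence \eqref{eq:S1} and \eqref{eq:S2} hold with $\kappa=2K$ and $\sigma=K^2$.

\paragraph{(iv) Gaussian mixtures.}
Regularity does not require a nonsingular parametrization. Let $p,q$ be mixtures of $N(z,I_d)$ over $\|z\|_2\le\varrho$. Comparability of $\KL$ and $h^2$ in this model is due to \citet{jpw2023}. We show that
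\[
    J(p,q)-h(p,q)^2\le C_\varrho\,h(p,q)^3,
\]
so Theorem~\ref{thm:global} applies to this family and to all its subfamilies.

Let $P,Q$ be the densities relative to $N(0,I_d)$, and put $u=P-Q$. Norms and expectations refer to $N(0,I_d)$. Jensen's inequality gives $\E P^{-6},\E Q^{-6}\le e^{21\varrho^2}$. By \eqref{eq:J} and $\chi(x)\le1+x^2/3$,
\[
    J-h^2\le C\,\E\frac{u^4}{\min(P,Q)^3}\le C_\varrho\|u\|_8^4 .
\]
The Hermite component $u_j$ of degree $j$ satisfies $\|u_j\|_2\le\min(\|u\|_2,\,2\varrho^j/\sqrt{j!})$. Gaussian hypercontractivity and interpolation of norms give
\[
    \|u\|_8\le\sum_j7^{j/2}\|u_j\|_2\le C_\varrho\|u\|_2^{7/8}\le C_\varrho\|u\|_1^{3/8}\|u\|_8^{1/2}.
\]
Hence $\|u\|_8^4\le C_\varrho\|u\|_1^3$. Since $\|u\|_1\le h(p,q)$, the claim follows.

\end{document}
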